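# How the Feasible Set Limits Bandit Learning with Prior Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Hazan and Megiddo, a learner sees a state in $[0,1]^d$, picks a point of a convex body $\mathcal P$, and competes with all Lipschitz maps from states to $\mathcal P$. For $d\ge2$ the full-information regret exponent is $1-1/d$. We ask how close to this the bandit variant can come, for affine costs, expected regret and an oblivious adversary. The answer depends on the shape of $\mathcal P$, even in the plane.

For an $\ell_q$ ball of dimension at least two, with $1<q\le2$, the minimax regret is $T^{1-\min\{1/d,\;q/(d+3q-2)\}}$, up to at most one logarithmic factor. For arbitrary convex bodies we prove a dichotomy. The regret exponent, defined as an upper limit, either equals $1-1/(d+1)$ for every $d\ge2$, or equals $1-1/d$ for all large $d$. One geometric quantity, which measures how well small pieces of $\mathcal P$ can be doubled inside $\mathcal P$, decides the case and locates the threshold dimension within a factor of two. For $d\ge4$ the possible exponents form exactly the interval $[1-\frac1d,\,1-\frac1{d+1}]$.

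## 1 Introduction

Suppose that a planner reads the weather each morning, allocates several resources, and learns in the evening only the total cost of that allocation. The planner would like to do as well as any rule that changes gradually with the weather. Trying other allocations is the only source of information, and the price of such trials depends on which allocations are feasible.

Hazan and Megiddo [HM07] formalized competition with gradual rules as *$L$-regret*. With full information they proved an upper bound of order $T^{1-1/(d+2)}$ and a lower bound of order $T^{1-1/d}$. Later work showed that the lower exponent is the right one [RST15, CGGG17]. They also observed that their algorithm, which runs a separate learner in each small region of the state space, accepts bandit learners. This paper studies how far that variant can be improved when the costs are affine.

For a general convex body, the best bandit bound we know of is still $\tilde O(T^{1-1/(d+2)})$ [CGGG17]. For finitely many actions and $d\ge2$, Foster and Krishnamurthy [FK18] obtained $\tilde O(T^{1-1/(d+1)})$. We know of no lower bound for affine costs that exceeds the full-information one. Tight rates are known when nonlinear costs themselves vary regularly with the state [CG21, ALPT24]. In particular, the pricing rate $T^{(d+2)/(d+4)}$ of Chen and Gallego [CG21] reappears below for the Euclidean ball with $d\le4$. Two-point feedback is studied in [EG26].

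One might expect the body to affect only constants. This is so with full information. It is also so for linear bandits without states, where the rate is $\tilde O(\sqrt T)$ and curvature affects the dependence on the dimension [BCK12, BCL18]. We show that it fails once states and bandit feedback are combined. For $d\ge2$ the exponents of $T$ are as follows.

| Feasible set | Minimax exponent |
|---|---|
| $\ell_q$ ball, $1<q\le2$, dimension at least 2 | $1-\min\{\frac1d,\frac q{d+3q-2}\}$ |
| any body of doubling index $q>1$, when $d\ge\frac{2q}{q-1}$ | $1-\frac1d$ |
| any body of doubling index 1 | $1-\frac1{d+1}$ |

The last row is the worst possible. It contains an explicit planar body, and also most convex bodies of dimension at least two in the sense of Baire category.

Section 3 treats $\ell_q$ balls. Section 4 defines the doubling index, states the dichotomy and gives the algorithms. Section 5 proves the lower bounds and constructs the hardest bodies.

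## 2 Preliminaries

Fix $d\ge2$, $L>0$ and a compact convex set $\mathcal P\subset\mathbb R^n$ with nonempty interior. Constants may depend on these and on the parameter $q$, but never on $T$. Norms and distances are Euclidean, and $\Pi$ is the projection onto $\mathcal P$.

A *cost* is an affine function $f:\mathcal P\to[-1,1]$. After a translation, $\mathcal P$ contains a ball of some radius $\rho$ about the origin. The gradient of a cost then has norm at most $G=1/\rho$.

**The game.** An adversary fixes states $k_1,\dots,k_T\in[0,1]^d$ and costs $f_1,\dots,f_T$ in advance. In round $t$ the learner, who knows $T$, sees $k_t$, picks $x_t\in\mathcal P$, possibly at random, and observes only $f_t(x_t)$. Let $X_L$ be the set of $L$-Lipschitz *policies* $\pi:[0,1]^d\to\mathcal P$. The minimax $L$-regret and its exponent are

$$R_T(\mathcal P)=\inf_{\text{learners}}\ \sup_{(k_t,f_t)}\Big\{\mathbf E\sum_tf_t(x_t)-\inf_{\pi\in X_L}\sum_tf_t(\pi(k_t))\Big\},\qquad \gamma_d(\mathcal P)=\limsup_{T\to\infty}\frac{\log R_T(\mathcal P)}{\log T}.$$

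Since the adversary may append zero costs, $R_T$ is nondecreasing in $T$.

**Cells.** The *cells of level $j$* are the $2^{jd}$ dyadic cubes of side $2^{-j}$, with boundaries assigned so that they form nested partitions. A *step policy of level $j$* is a map into $\mathcal P$ that is constant on each such cell.

**Bandits without states.** For $M$ actions in $\mathbb R^n$ and $m$ oblivious linear costs bounded by 1 on these actions, expected regret $O(\sqrt{nm\log M})$ is achievable [BCK12, Theorem 4]. Apply this to a $1/m$-net of $\mathcal P\times\{1\}$, restarting at powers of two. We obtain a learner whose expected regret against every fixed point of $\mathcal P$, after any number $m$ of rounds, is

$$O\big(\sqrt{m\ln(e+m)}\big).\tag{1}$$

## 3 A test case: $\ell_q$ balls

The benchmark is the following bound. Hazan and Megiddo proved it for an interval, and Section 5.1 recalls their argument.

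**Lemma 1 ([HM07]).** *For every $\mathcal P$, $R_T(\mathcal P)=\Omega(T^{1-1/d})$, even with full information.*

Let $n\ge2$ and $1<q\le2$. Put $p=q/(q-1)$, $\Phi(x)=\sum_i|x_i|^q$ and $B_q=\{x\in\mathbb R^n:\Phi(x)\le1\}$.

**Theorem 2.** *Let $\alpha=\min\{\frac1d,\frac q{d+3q-2}\}$. If $d\ge3$ and $d\ne p+2$, then $R_T(B_q)=\Theta(T^{1-\alpha})$. If $d=2$ or $d=p+2$, the same holds with an additional factor $\log T$ in the upper bound.*

Thus bandit feedback raises the exponent exactly when $d<p+2$. Two properties of $B_q$ account for this. The first is that information is expensive near a pole of the ball.

**Lemma 3.** *Let $0<b\le1$, $\varepsilon=8^{-1/(q-1)}b$ and $m=\lfloor b^{2-3q}\rfloor$. For $s=\pm1$ let $u_s=(1-\varepsilon^q,s\varepsilon,0,\dots,0)\in B_q$. There are distributions $\mathcal D_s$ over linear costs with the following property. If $s$ is uniform and $m$ costs are drawn independently from $\mathcal D_s$, then every learner has expected regret at least $m\varepsilon^q/2$ against $u_s$.*

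The proof is in Appendix A. The second property helps the learner: a small piece of $B_q$ can be doubled without moving far outside $B_q$.

**Lemma 4.**

*(i) Every nonempty compact $A\subseteq B_q$ of diameter at most $\ell$ contains a point $y$ such that $\operatorname{dist}(2x-y,B_q)\le6n\ell^q$ for all $x\in A$.*

*(ii) For all small $\ell$ there is such an $A$ with $\max_{x\in A}\operatorname{dist}(2x-y,B_q)=\Omega(\ell^q)$, uniformly over $y\in B_q$.*

*Proof.* (i) Let $y$ maximize $\Phi$ on $A$. Clarkson's inequality $|a+v|^q+|a-v|^q\le2|a|^q+2|v|^q$ gives

$$\Phi(2x-y)\le2\Phi(x)-\Phi(y)+2\Phi(x-y)\le1+2n\ell^q.$$

Hence $(2x-y)/(1+2n\ell^q)\in B_q$. The claim follows from $\|2x-y\|\le3$.

(ii) Let $\varepsilon=\ell/2$, and let $A$ consist of the two points $((1-\varepsilon^q)^{1/q},\pm\varepsilon,0,\dots,0)$. For any $y\in B_q$, some $z\in2A-y$ has $|z_2|\ge2\varepsilon$ and $z_1\ge2(1-\varepsilon^q)^{1/q}-1$. Therefore

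$$\Phi(z)\ge1+(2^q-2)\varepsilon^q-O(\varepsilon^{2q}).$$

Since $\Phi$ is Lipschitz on $3B_q$, the claim follows. ∎

Section 4.2 derives the upper bound of Theorem 2 from Lemma 4. Section 5.1 derives the lower bound from Lemma 3.

## 4 The general case

The quantity in Lemma 4 makes sense for every body.

**Definition 1.** *The doubling modulus of $\mathcal P$ is*

$$\omega(\ell)=\sup_{A}\ \min_{y\in\mathcal P}\ \max_{x\in A}\ \operatorname{dist}(2x-y,\mathcal P),$$

*where $A$ ranges over the nonempty compact subsets of $\mathcal P$ of diameter at most $\ell$. The doubling index of $\mathcal P$ is the supremum of all $q$ such that $\omega(\ell)=O(\ell^q)$ as $\ell\to0$.*

Choosing $y\in A$ shows that $\omega(\ell)\le\ell$, so the index lies in $[1,\infty]$. By Lemma 4, $B_q$ has index $q$.

The cube $[-1,1]^n$ has index $\infty$, because $\omega(\ell)=0$ for $\ell\le1$. Indeed, if a coordinate ranges over $[a,b]$ on $A$, choose that coordinate of $y$ in the nonempty set $[2b-1,2a+1]\cap[-1,1]$.

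**Theorem 5 (Dichotomy).** *Let $\mathcal P$ be any convex body, with doubling index $q$, and let $d\ge2$.*

*(i) If $q=1$, then $\gamma_d(\mathcal P)=1-\frac1{d+1}$.*

*(ii) If $q>1$, then*

$$1-\min\Big\{\frac1d,\frac q{d+q}\Big\}\ \le\ \gamma_d(\mathcal P)\ \le\ 1-\min\Big\{\frac1d,\frac q{d+2q}\Big\}.$$

*In particular, with $p=q/(q-1)$, we have $\gamma_d(\mathcal P)>1-1/d$ for $d<p$, and $\gamma_d(\mathcal P)=1-1/d$ for $d\ge2p$. For $q=\infty$ the expressions are read as limits.*

The proof is completed in Section 5.2. The threshold for $B_q$ is $p+2$, which equals $2p$ at $p=2$ and is asymptotic to $p$ as $p\to\infty$. So neither $p$ nor $2p$ can be replaced by a better constant multiple of $p$.

### 4.1 An algorithm with a random scale

The idea is to write a Lipschitz policy as an approximate average of step policies, in which fine levels have small weight. The learner draws one level according to these weights and keeps it for the whole game. A fine level is hard to learn, but is seldom drawn. Sampling one term of a multiscale expansion is familiar from randomized multilevel Monte Carlo [RG15].

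Suppose that $\omega(\ell)=O(\ell^q)$. Given $\kappa>0$ and $T\ge2$, let $J=\lfloor(\log_2T)/d\rfloor$. For $0\le i\le J$ put

$$a_i=(2^{id}/T)^{1/(d+\kappa)},\qquad j_i=\lceil\log_2(2^i/a_i)\rceil,\qquad m_i=T2^{-j_id},\qquad w_i=2^{-i}a_i^q.$$

The $a_i$ increase geometrically to $a_J\asymp1$, and the levels $j_i\ge1$ are nondecreasing. Moreover,

$$2^{i-j_i}\le a_i\le1,\qquad m_i\asymp a_i^{-\kappa},\tag{2}$$

$$w_0=T^{-q/(d+\kappa)},\qquad w_J\asymp2^{-J}\asymp T^{-1/d},\qquad w_{i+1}/w_i=2^{qd/(d+\kappa)-1}.\tag{3}$$

**Algorithm RandomScale$(\mathcal A_0,\dots,\mathcal A_J)$.**

- Before the first round, select each index $i\in\{0,\dots,J\}$ with probability $2^{-i-1}$.
- If $i$ is selected, follow the learner $\mathcal A_i$ in all $T$ rounds.
- With the remaining probability $2^{-J-1}$, play the origin throughout.

**Lemma 6.** *For every $\pi\in X_L$ there are step policies $y_i$ of level $j_i$, not depending on the costs, such that the expected regret of RandomScale against $\pi$ is at most*

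$$\sum_{i=0}^J2^{-i-1}\operatorname{Reg}_i+O\Big(T\sum_{i=0}^Jw_i\Big).$$

*Here $\operatorname{Reg}_i$ is the expected regret of $\mathcal A_i$ against $y_i$. If $\mathcal P=B_q$, one can also ensure that $\sup_k\|y_i(k)-\pi(k)\|=O(a_i)$.*

*Proof.* Starting from $\pi_0=\pi$, we construct maps $\pi_i$ into $\mathcal P$ that are $2^iL$-Lipschitz on each cell of level $j_i$.

By (2), the image of such a cell under $\pi_i$ has diameter at most $L\sqrt d\,a_i$. Apply Definition 1 to the closure of this image, and let $y_i$ take the resulting value $y$ on the cell. Set

$$\pi_{i+1}=\Pi(2\pi_i-y_i).$$

Projection is nonexpansive and the partitions are nested, so $\pi_{i+1}$ has the required Lipschitz property. Also $\|\pi_{i+1}-(2\pi_i-y_i)\|=O(a_i^q)$ everywhere. Thus every cost $f$ satisfies, at every state,

$$\tfrac12f(y_i)+\tfrac12f(\pi_{i+1})\le f(\pi_i)+O(a_i^q).$$

Multiply by $2^{-i}$ and sum over $i$ to get

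$$\sum_{i=0}^J2^{-i-1}f(y_i)+2^{-J-1}f(\pi_{J+1})\le f(\pi)+O\Big(\sum_iw_i\Big).$$

Replacing $\pi_{J+1}$ by the origin changes the left side by at most $2^{-J}=O(w_J)$. The sequence $(k_t,f_t)$ does not depend on the selected index, so summing over the rounds gives the regret bound.

For $B_q$, choose $y_i$ by Lemma 4(i). Its value then lies in the closure of the image of the cell, so

$$\|\pi_{i+1}-\pi_i\|\le\|\pi_i-y_i\|=O(a_i).$$

Hence $\|y_i-\pi\|=O(a_0+\dots+a_i)=O(a_i)$. ∎

**Theorem 7.** *If $\omega(\ell)=O(\ell^q)$ for some $q>1$, then*

$$R_T(\mathcal P)=O\big(T^{1-\min\{1/d,\ q/(d+2q)\}}\log^{3/2}T\big).$$

*If also $d>2q/(q-1)$, then $R_T(\mathcal P)=O(T^{1-1/d})$.*

*Proof.* Take $\kappa=2q$. As in [HM07], let $\mathcal A_i$ run a separate learner, here that of (1), in each cell of level $j_i$. If cell $Q$ is visited $T_Q$ times, then Cauchy–Schwarz and concavity of the logarithm give

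$$\operatorname{Reg}_i\le C\sum_Q\sqrt{T_Q\ln(e+T_Q)}\le CT\sqrt{\frac{\ln(e+m_i)}{m_i}}=O\big(Ta_i^q\sqrt{1+J-i}\big).$$

By Lemma 6 the regret is $O(T\sum_iw_i\sqrt{1+J-i})$. By (3) the largest $w_i$ is $w_0$ or $w_J$, which gives the first claim. If $d>2q/(q-1)$, the $w_i$ increase geometrically and the sum is $O(w_J)$. ∎

*Remark 1.* The single draw is why these guarantees concern expected regret against an oblivious adversary. We make no claim about adaptive adversaries or high-probability bounds.

### 4.2 A sharper algorithm at each scale

A step policy that is close to a Lipschitz policy can be learned faster by sharing observations between cells.

**Lemma 8.** *Fix a constant $K$. Let $j\ge1$, $a\ge2^{-j}$ and $m=T2^{-jd}$. For $d\ge3$ there is a learner with expected regret $O(T(a^2/m)^{1/3})$ against every step policy of level $j$ that is within uniform distance $Ka$ of a member of $X_L$. For $d=2$ the bound holds with an additional factor $j$.*

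The proof, in Appendix B, assembles known tools: gradient-based chaining [GG15], the constraint reduction of [CO18], and the balance between chaining and uniform exploration used in [FK18]. A first consequence extends the rate of [FK18] to all convex bodies.

**Corollary 9.** *For every $\mathcal P$, $R_T(\mathcal P)=O(T^{1-1/(d+1)})$ if $d\ge3$, and $R_T(\mathcal P)=O(T^{2/3}\log T)$ if $d=2$.*

*Proof.* Take $j=\lceil(\log_2T)/(d+1)\rceil$ and $a=2^{-j}$. Replacing $\pi$ by its values at the centers of the cells of level $j$ costs $O(Ta)$. Lemma 8 applies to the resulting policy, and $(a^2/m)^{1/3}\asymp a$. ∎

*Proof of the upper bound in Theorem 2.* For $d=2$ we have $\alpha=1/3$, and Corollary 9 suffices.

For $d\ge3$ take $\kappa=3q-2$, and let $\mathcal A_i$ be the learner of Lemma 8 for $(j_i,a_i)$. By the last assertion of Lemma 6 and by (2),

$$\operatorname{Reg}_i\le CTa_i^{(2+\kappa)/3}=CTa_i^q.$$

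So the regret is $O(T\sum_iw_i)$. The ratio in (3) equals 1 exactly when $d=p+2$, and then the sum is $O(T^{-\alpha}\log T)$. Otherwise it is $O(w_0+w_J)=O(T^{-\alpha})$. ∎

**Running time.** For $B_q$, each round updates $O(\log T)$ vectors in $\mathbb R^n$ and computes one projection onto $B_q$.

## 5 Limitations of bandit learning with prior knowledge

We first pass from one state to many. We then show that every failure of doubling yields a hard instance, and finally exhibit bodies in which doubling fails badly.

### 5.1 From one state to many

**Lemma 10.** *Let $u_0,\dots,u_h\in\mathcal P$ have pairwise distances at most $\ell$, and let $\mathcal D_0,\dots,\mathcal D_h$ be distributions over costs. Suppose that, when $i$ is uniform and $m$ costs are drawn independently from $\mathcal D_i$, every learner has expected regret at least $r$ against $u_i$. Let $N=\lceil(L/2\ell)^d\rceil$. Then $R_T(\mathcal P)\ge Nr$ for all $T\ge Nm$.*

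*Proof.* A grid provides states $k^1,\dots,k^N$ at pairwise distances at least $2\ell/L$. Draw independent uniform labels $i_1,\dots,i_N$. Present $k^v$ for $m$ consecutive rounds, with costs drawn from $\mathcal D_{i_v}$. Define

$$\pi(k)=u_0+\sum_{v=1}^N\max\{0,\,1-L\|k-k^v\|/\ell\}\,(u_{i_v}-u_0).$$

The summands are $L$-Lipschitz and vanish outside disjoint open balls. Hence $\pi\in X_L$ and $\pi(k^v)=u_{i_v}$.

Earlier blocks are independent of the current label and costs, so they act only as internal randomness of the learner. Each block therefore contributes at least $r$ to the expected regret against $\pi$. Some fixed sequence does at least as well for the adversary. ∎

*Proof of Lemma 1.* Use $m=1$, the points $\pm\frac\ell2e_1$ and the costs $x\mapsto\mp c\,e_1^\top x$, with $c$ a small constant. Any learner has expected cost zero, so $r=c\ell/2$. Take $\ell$ to be a large constant times $T^{-1/d}$. ∎

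*Proof of the lower bound in Theorem 2.* Combine Lemmas 3 and 10, with $\ell=2\varepsilon$ and $b=CT^{-1/(d+3q-2)}$. Then $Nm\asymp b^{-(d+3q-2)}$, so $Nm\le T$ for a large constant $C$. We obtain

$$R_T(B_q)\ge Nm\varepsilon^q/2=\Omega\big(T^{1-q/(d+3q-2)}\big).$$

Lemma 1 supplies the other term. ∎

### 5.2 A lower bound for every body

**Theorem 11.** *There are constants $c,C>0$ such that, for every sufficiently small $\ell$ with $\omega(\ell)>0$,*

$$R_T(\mathcal P)\ge c\,\ell^{-d}\qquad\text{whenever}\quad T\ge C\ell^{-d}/\omega(\ell).$$

The proof extracts $n+1$ nonnegative costs from a piece that cannot be doubled. A comparator that knows which cost is in force, even if confined to that piece, pays on average at most half of what an uninformed player must pay. The learner cannot identify the cost before paying a constant.

*Proof.* **The costs.** Let $\eta=\omega(\ell)/2$. There is a set $A\subseteq\mathcal P$ of diameter at most $\ell$ for which the compact convex sets

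$$\{y\in\mathcal P:\operatorname{dist}(2x-y,\mathcal P)\le\eta\},\qquad x\in A,$$

have no common point. By Helly's theorem, some $n+1$ of them, with repetitions allowed, have no common point. So there are $u_0,\dots,u_n\in A$ with

$$\sum_i\operatorname{dist}(2u_i-y,\mathcal P)\ge\eta\qquad\text{for all }y\in\mathcal P.$$

Let $H(c)=\max_{x\in\mathcal P}c^\top x$, so that $\operatorname{dist}(z,\mathcal P)=\max_{\|c\|\le1}\{c^\top z-H(c)\}$. The expression

$$\sum_i\big[c_i^\top(2u_i-y)-H(c_i)\big]$$

is concave in $(c_0,\dots,c_n)$ and affine in $y$. By the minimax theorem, there are $c_i$ in the unit ball for which it is at least $\eta$ for every $y\in\mathcal P$.

Put $g_i(x)=H(c_i)-c_i^\top x$, which is nonnegative on $\mathcal P$. The $i$th summand above equals $g_i(y)-2g_i(u_i)$. Therefore

$$\Gamma:=\min_{y\in\mathcal P}\sum_ig_i(y)\ \ge\ \eta+2\sum_ig_i(u_i).\tag{4}$$

Also $\Gamma\le\sum_ig_i(u_0)\le\Gamma/2+(n+1)\ell$, so $\Gamma\le2(n+1)\ell$.

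Let $\beta=1/(2\operatorname{diam}\mathcal P)$, so that $0\le\beta g_i\le\frac12$. Under $\mathcal D_i$ the cost is $\beta g_i(x)+\xi$, where $\xi$ is uniform on $[-\frac12,\frac12]$. Set

$$m=\Big\lfloor\frac1{4(n+1)\beta\Gamma}\Big\rfloor,\qquad M=\beta m\Gamma.$$

By (4), $m=O(1/\omega(\ell))$. For small $\ell$ we have $m\ge1$, and hence $\frac1{8(n+1)}\le M\le\frac1{4(n+1)}$.

**The learner's cost.** Fix a learner and let $S_i=\beta\sum_{t\le m}g_i(x_t)$. Write $\mathbf E_i$ for expectation under $\mathcal D_i$, and $\mathbf E_*$ for expectation when the feedback is the noise $\xi_t$ alone. We claim that

$$\mathbf E_i\min\{S_i,M\}\ge\mathbf E_*\min\{S_i,M\}-M^2.\tag{5}$$

Modify the run under $\mathcal D_i$ as follows. As soon as an action brings the running sum of $\beta g_i(x_t)$ above $M$, return pure noise in that round and in all later rounds. This does not change $\min\{S_i,M\}$.

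In the modified run the feedback is noise plus nonnegative shifts whose total is at most $M$. A uniform variable on an interval of length one can be coupled with its shift by $\delta$ so that they differ with probability $\delta$. Coupling round by round, the modified run and the pure-noise run differ with probability at most $M$. Since $\min\{S_i,M\}\in[0,M]$, this proves (5).

Every sequence of actions has $\sum_iS_i\ge M$, and hence $\sum_i\min\{S_i,M\}\ge M$. Summing (5) over $i$ gives

$$\sum_i\mathbf E_iS_i\ge M-(n+1)M^2\ge\tfrac34M.$$

By (4), the comparators pay $\sum_i\beta m\,g_i(u_i)\le M/2$. For uniform $i$, the expected regret against $u_i$ is thus at least

$$\frac M{4(n+1)}\ge\frac1{32(n+1)^2}.$$

Lemma 10 completes the proof. ∎

*Proof of Theorem 5.* Suppose that the index $q$ is finite, and let $q'>q$. There are arbitrarily small $\ell$ with $\omega(\ell)\ge\ell^{q'}$. Theorem 11, applied at $T=\lceil C\ell^{-d-q'}\rceil$, gives $\gamma_d\ge d/(d+q')$. Letting $q'\downarrow q$ and using Lemma 1 proves the lower bounds. For $q=\infty$, Lemma 1 alone suffices.

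The upper bound in (i) is Corollary 9. The upper bound in (ii) follows from Theorem 7, applied with exponents increasing to $q$. ∎

### 5.3 The hardest feasible sets

Let $\psi(u)=u/\ln(e/u)$ on $(0,1]$. Set $\psi(0)=0$, and continue $\psi$ with slope 2 beyond 1. On $(0,1]$ we have $\psi'(u)=1/\ln(e/u)+1/\ln^2(e/u)$, so $\psi$ is increasing, convex and 2-Lipschitz.

**Proposition 12.**

*(i) The planar body $\mathcal P_*=\{x:|x_1|+\psi(|x_2|)\le1\}$ has doubling index 1, and*

$$R_T(\mathcal P_*)=\Omega\big((T/\log^2T)^{1-1/(d+1)}\big).$$

*(ii) For $n\ge2$, the bodies of doubling index 1 form a residual set among the convex bodies of $\mathbb R^n$ with the Hausdorff metric.*

*Proof.* (i) Let $A=\{(1-\psi(\varepsilon),\pm\varepsilon)\}$ with $\varepsilon$ small. For any $y\in\mathcal P_*$, some $z\in2A-y$ has $z_1\ge1-2\psi(\varepsilon)$ and $|z_2|\ge2\varepsilon$. Then

$$|z_1|+\psi(|z_2|)-1\ge\psi(2\varepsilon)-2\psi(\varepsilon)\ge\varepsilon/\ln^2(e/\varepsilon).$$

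The left side is $\sqrt5$-Lipschitz in $z$, so $\omega(\ell)=\Omega(\ell/\log^2(1/\ell))$. Apply Theorem 11 with $\ell$ equal to a large constant times $(\log^2T/T)^{1/(d+1)}$.

(ii) Let $U_j$ be the set of bodies with $\omega(\ell)>\ell^{1+1/j}$ for some $\ell<1/j$. Every body in $\bigcap_jU_j$ has index 1, so it suffices to show that each $U_j$ is open and dense.

If two bodies are at Hausdorff distance $\delta$, their moduli differ by at most $4\delta$. To see this, project $A$ to the second body, choose $y$ there, and project $y$ back. Hence $U_j$ is open.

For density, consider a full-dimensional polytope, translated to have a vertex at the origin, and let $K$ be its tangent cone there. Choose a unit vector $\nu$ with $\nu^\top x>0$ on $K\setminus\{0\}$. The compact set $F=K\cap\{\nu^\top x=1\}$ has positive diameter because $n\ge2$. Let $r=\max_{x\in F}\|x\|$.

Intersect the polytope with $\{\nu^\top x\ge\delta\}$. For small $\delta$ the resulting body $\mathcal P_\delta$ has the facet $A=\delta F$, of diameter $\ell=\delta\operatorname{diam}F$.

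Suppose that $y\in\mathcal P_\delta$ and that every $z\in2A-y$ is within $\eta$ of $\mathcal P_\delta$. Since $\nu^\top z\le\delta$, the point of $\mathcal P_\delta$ nearest to $z$ lies in $tF$ for some $t\in[\delta,\delta+\eta]$. Thus $z$ is within $(1+r)\eta$ of $A$. Comparing diameters gives

$$2\ell\le\ell+2(1+r)\eta.$$

Hence $\mathcal P_\delta$ has $\omega(\ell)\ge\ell/(2+2r)$, and $\mathcal P_\delta\in U_j$ for all small $\delta$. As $\mathcal P_\delta$ tends to the polytope and polytopes are dense, $U_j$ is dense. ∎

**Corollary 13.** *For $d\ge4$, the values of $\gamma_d$ on convex bodies form exactly the interval $[1-\frac1d,\,1-\frac1{d+1}]$. Each value is attained in the plane.*

*Proof.* Lemma 1 and Corollary 9 confine $\gamma_d$ to this interval. By Theorem 2, $\gamma_d(B_q)$ is continuous in $q$, equals the left endpoint at $q=2$, and tends to the right endpoint as $q\downarrow1$. The body $\mathcal P_*$ attains the right endpoint. ∎

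The planar $\ell_1$ ball is a square, so its exponent is $1-1/d$. Thus the planar $\ell_q$ balls approach the largest possible exponent as they converge to a body with the smallest one.

For a general body of index $1<q<\infty$ and $d<2q/(q-1)$, our bounds do not determine the exponent. Finding a finer invariant that does so remains open.

## A Proof of Lemma 3

We charge information to the cost of exploration, as in lower bounds for linear bandits on the sphere [RT10].

Let $\sigma=b^{q-1}/4=2\varepsilon^{q-1}\le\frac14$. Under $\mathcal D_s$, draw $Z$ on the unit circle with density $1+2s\sigma Z_2$ relative to the uniform law, and use the cost

$$f(x)=-\tfrac12(x_1+Z_1x_1+Z_2x_2).$$

Then $|f|\le1$ on $B_q$ and $\mathbf E[Z\mid s]=(0,s\sigma)$. With $D(x)=1-x_1$, the mean cost is $\frac12(D(x)-s\sigma x_2-1)$. At $u_s$ we have $D-s\sigma x_2=-\varepsilon^q$. So it suffices to prove

$$\mathbf E\sum_{t\le m}s\sigma x_{t2}\le\Delta,\qquad\text{where }\ \Delta=\mathbf E\sum_{t\le m}D(x_t).\tag{6}$$

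On $B_q$ we have $x_1\le(1-|x_2|^q)^{1/q}\le1-|x_2|^q/q$. Hence

$$x_2^2\le|x_2|^q\le2D(x).\tag{7}$$

Put $v(x)=x_2/\sqrt{x_1^2+x_2^2}$, with $v=0$ if the denominator vanishes. Then $v(x)^2\le8D(x)$. This follows from (7) if $x_1\ge\frac12$, and from $D(x)>\frac12$ otherwise.

The feedback in round $t$ is equivalent to the component $W_t$ of $Z$ in the direction of $(x_{t1},x_{t2})$. If that vector is zero, the feedback is uninformative and we set $W_t=0$. Under the uniform law, reflection symmetry gives $\mathbf E[Z_2\mid W_t]=v(x_t)W_t$. So the likelihood of the feedback is proportional to $1+s\zeta_t$, where

$$\zeta_t=2\sigma v(x_t)W_t\in[-\tfrac12,\tfrac12].$$

Let $\mu_t$ be the conditional mean of $s$ given the learner's random seed and the feedback before round $t$. Bayes' rule gives $\mu_{t+1}=(\mu_t+\zeta_t)/(1+\mu_t\zeta_t)$, so $|\mu_{t+1}-\mu_t|\le2|\zeta_t|$. As $(\mu_t)$ is a martingale starting at zero, for every $t\le m$,

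$$\mathbf E\mu_t^2\le16\sigma^2\,\mathbf E\sum_{t'<t}v(x_{t'})^2\le128\sigma^2\Delta.\tag{8}$$

For $|\mu|\le1$ and real $u$,

$$\mu u\le\min\{|u|,u^2/b\}+b\mu^2/4,\qquad b^{q-1}\min\{|u|,u^2/b\}\le|u|^q.$$

Together with (7), these give $\sigma\mu_tx_{t2}\le D(x_t)/2+\sigma b\mu_t^2/4$. Since $\mathbf E[sx_{t2}]=\mathbf E[\mu_tx_{t2}]$, inequality (8) yields

$$\mathbf E\sum_{t\le m}s\sigma x_{t2}\le\frac\Delta2+32m\sigma^3b\,\Delta=\frac\Delta2\big(1+mb^{3q-2}\big)\le\Delta.$$

This is (6). ∎

## B Proof of Lemma 8

Let $h$ be a step policy of level $j$ within distance $Ka$ of $\pi\in X_L$. Let $\bar\pi_l$ take, on each cell of level $l$, the value of $\pi$ at the center of that cell. Then

$$h=\bar\pi_0+\sum_{l=1}^{j-1}(\bar\pi_l-\bar\pi_{l-1})+(h-\bar\pi_{j-1}).$$

Thus $h=\sum_{l=0}^jh_l$, where $h_l$ is constant on cells of level $l$ and $\|h_l\|\le r_l$, with

$$r_0=\max_{x\in\mathcal P}\|x\|,\qquad r_l=L\sqrt d\,2^{-l}\quad(0<l<j),\qquad r_j=(K+L\sqrt d)\,a.$$

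Let $S=\sum_lr_l2^{ld/2}$. Since $a\ge2^{-j}$, we have $S=O(a2^{jd/2})$ for $d\ge3$, with an additional factor $j$ for $d=2$. It therefore suffices to achieve regret $O(T^{2/3}S^{2/3})$. This is trivial if $S^2>T$. Otherwise set

$$\tau=(S^2/T)^{1/3},\qquad V=\frac{4n^2}{\tau\rho^2},\qquad\eta_l=r_l\sqrt{\frac{2^{ld}}{VT}}.$$

For each cell of level $l\le j$, the learner keeps a vector in the ball of radius $r_l$, initially zero. Let $\theta_{t,l}$ be the current vector of the level-$l$ cell containing $k_t$. Round $t$ proceeds as follows.

- Compute $z_t=\sum_l\theta_{t,l}$ and $y_t=\Pi(z_t)$. Let $\nu_t$ be the unit vector along $z_t-y_t$, or zero if $z_t=y_t$.
- With probability $1-\tau$, play $y_t$ and set $\hat c_t=0$.
- Otherwise draw $U$ uniformly from $\{\pm e_1,\dots,\pm e_n\}$, play $\rho U$, and set $\hat c_t=\frac n{\tau\rho}f_t(\rho U)\,U$.
- Let $\hat g_t=\hat c_t+G\nu_t$. Replace each $\theta_{t,l}$ by the projection of $\theta_{t,l}-\eta_l\hat g_t$ onto its ball.

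Let $c_t$ be the gradient of $f_t$. Given the past, $\mathbf E\hat c_t=c_t$ and $\mathbf E\|\hat g_t\|^2\le V$.

Since $h(k_t)\in\mathcal P$, the projection satisfies $\nu_t^\top(z_t-h(k_t))\ge\|z_t-y_t\|$. Consequently,

$$f_t(y_t)-f_t(h(k_t))\le c_t^\top(z_t-h(k_t))+G\|z_t-y_t\|\le(c_t+G\nu_t)^\top\sum_l\big(\theta_{t,l}-h_l(k_t)\big).$$

The telescoping bound for projected gradient descent, summed over the $2^{ld}$ cells of level $l$, gives

$$\mathbf E\sum_t\hat g_t^\top\big(\theta_{t,l}-h_l(k_t)\big)\le\frac{2^{ld}r_l^2}{2\eta_l}+\frac{\eta_lVT}2=r_l2^{ld/2}\sqrt{VT}.$$

Exploration adds at most $2\tau T$ to the expected cost. The expected regret against $h$ is therefore at most

$$2\tau T+S\sqrt{VT}=O\big(T^{2/3}S^{2/3}\big).\qquad∎$$
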